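# BOOTSTRAPPING THE MODE WHEN THE BANDWIDTH IS TOO SMALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap distribution of a kernel estimate of the mode is studied for nonrandom bandwidths with $nh^5\to0$ and $nh\ge n^\delta$. The density has three continuous derivatives near a unique nondegenerate mode, and the kernel is smooth and compactly supported. Resampling is from the empirical distribution, or from a kernel estimate whose bandwidth is a fixed multiple of $h$. The bootstrap is inconsistent, but in a useful way: its distribution is asymptotically Gaussian about the *true* mode, not about the estimate. The bootstrap median therefore converges faster than the estimate, by a power of $n$ when $h=n^{-a}$ and $1/5<a<1$. We find its limit law, with explicit constants. Its variability is determined by the probability that two bootstrap modes fall within one bandwidth of each other. This leads to a confidence interval with asymptotically exact coverage whose length is of smaller order than the error of the estimate being bootstrapped. With the empirical distribution and about $(nh)^{1/2}$ replications, the interval is asymptotically exact for every $a$ in $(1/7,1)$ other than $1/5$.

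*Key words and phrases:* Bootstrap confidence intervals, mode, kernel density estimates, undersmoothing, bagging, Gaussian extremes.

## 1. Introduction

A bootstrap distribution is normally centered near the estimate from which it is computed. Its spread may be right or wrong, but one does not expect it to reveal where the true parameter lies relative to the estimate. In this paper we show that, for an undersmoothed kernel estimate of the mode, it does.

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ with density $f$ and mode $\theta$. For a kernel $K$ and a bandwidth $h=h_n$, put

$$\hat f_{n,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),\tag{1.1}$$

and let $\hat\theta_n$ be the smallest maximizer of $\hat f_{n,h}$ (Parzen (1962)). Fix $c\ge0$. A resample consists of $n$ independent draws from $\hat f_{n,ch}$, where $c=0$ means the empirical distribution. Let $\theta_n^*$ be the estimate computed from the resample, again with bandwidth $h$. Write $P^*$ for probability given the data, and

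$$\hat G_n(t)=P^*(\theta_n^*\le t).$$

Romano (1988a) analyzed the choices $c=0$ and $c=1$, and also simulated $c=1.5$ and $c=2$. He showed that $c=0$ is consistent when $nh^7\to0$, and that $c=1$ is not. All his bootstrap theorems require $nh^5/\log n\to\infty$, which makes $\hat f_{n,h}$ concave near $\theta$.

We ask what these schemes estimate when $nh^5\to0$. The density estimate then has many spurious peaks near $\theta$, and $\hat\theta_n$ is whichever happens to be highest. There are three answers.

First, $\hat G_n$ is asymptotically a nonrandom Gaussian law with mean $\theta$. The position of $\hat\theta_n$ disappears from the limit, although $\hat\theta_n-\theta$ is of the same order as the spread of $\hat G_n$.

Second, the bootstrap median $\bar\theta_n=\hat G_n^{-1}(1/2)$ is more accurate than $\hat\theta_n$ by an order of magnitude. For example, take $c=0$ and $h=n^{-1/2}$. Apart from logarithms, the error of $\hat\theta_n$ is of order $n^{-1/8}$ and that of $\bar\theta_n$ is of order $n^{-3/16}$.

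Third, the bootstrap measures the accuracy of its own median. Let $\theta_n^*$ and $\theta_n^{**}$ come from two independent resamples, and define the *coincidence probability*

$$\hat q_n=P^*(|\theta_n^*-\theta_n^{**}|\le h).\tag{1.2}$$

As long as its bias is negligible, $\bar\theta_n$ behaves like the median of $1/\hat q_n$ independent observations from a Gaussian law centered at $\theta$. The classical distribution-free interval for a median can then be imitated, with no estimation of $f(\theta)$ or of derivatives of $f$.

Here is a heuristic explanation, for $c=0$. Suppose $N$ peaks compete. In standard units, the sampling noise at the highest one is about $(2\log N)^{1/2}$. Resampling adds independent noise of the same variance, and the highest peak of the sum owes about half its height to each source. Its sampling noise is thus only about $(\log N)^{1/2}$, a level reached by some $N^{1/2}$ of the original peaks. The bootstrap averages over these, and what survives the averaging is the shape of $f$.

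We know of no earlier analysis of $\hat G_n$ in this range, but several lines of work are related. Grund and Hall (1995) used the smoothed bootstrap to choose a bandwidth for the mode. Hall and Ooi (2004) studied the bootstrap distribution of the number of modes for $h$ of order $n^{-1/5}$. There, and in cube root problems (Léger and MacGibbon (2006), Sen, Banerjee and Woodroofe (2010)), the bootstrap distribution remains random in the limit. Remedies such as that of Cattaneo, Jansson and Nagasawa (2020) aim to recover the sampling law of the estimate. Our interval is of smaller order than the one that exact knowledge of this law would give.

Aggregating bootstrap replicates is the bagging of Breiman (1996), and the use of their median is discussed by Bühlmann (2003). Hedges and Shah (2003) studied bootstrap averages of mode estimates by simulation. In the examples of Bühlmann and Yu (2002), resamples of full size reduce the variance by a constant factor. Improved rates are known from averaging over small subsamples (Banerjee, Durot and Sen (2019)), and Bayramoglu (2026) proposes aggregating a very rough mode estimate over disjoint subsamples. Here the improved rate comes from the ordinary bootstrap of size $n$.

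The mechanism is the instability of the maximizer of a Gaussian field under added noise, called chaos by Chatterjee (2008). The exponent $2/(1+\rho)$ in our second moments also appears in his Theorem 1.11. Our central limit theorem is analogous to the high temperature one for the random energy model (Bovier, Kurkova and Löwe (2002)). The passage from kernel estimates to Gaussian extremes goes back to Bickel and Rosenblatt (1973), and $1/\hat q_n$ is an effective sample size of the kind used by Kish (1965).

Section 2 states and discusses the results. Section 3 evaluates some of the limits, and Section 4 contains the proofs.

## 2. Main results

We use the following assumptions. The first is that of Romano (1988a).

(A) For every $\delta>0$, $\sup_{|t-\theta|>\delta}f(t)<f(\theta)$. Near $\theta$, $f$ has three continuous derivatives, and $f''(\theta)<0$.

(B) $K$ is a symmetric probability density with compact support and three continuous derivatives on the line.

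(C) The bandwidth is nonrandom, $nh^5\to0$, and $nh\ge n^\delta$ for some $\delta>0$ and all large $n$.

Let $L$ be the density of $\varepsilon_1+c\varepsilon_2$, where $\varepsilon_1,\varepsilon_2$ are independent with density $K$. With $\|\cdot\|$ denoting the $L^2$ norm, put $\nu=\|L\|^2/\|K\|^2$. Then $\nu=1$ for $c=0$, and $0<\nu\le\min(1,1/c)$ in general. Define

$$\ell_n=\frac12\log\frac1{nh^5},\qquad s_n=\Big(\frac{f(\theta)\|K\|^2}{f''(\theta)^2\,nh\,\ell_n}\Big)^{1/4},\qquad \sigma_n=(1+\nu)^{1/4}s_n.$$

The standard Gaussian c.d.f. and density are $\Phi$ and $\phi$. For $0<\alpha<1$, let $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**THEOREM 2.1.** *(The center of the bootstrap distribution) Assume* (A), (B) *and* (C).

(i) *$(\hat\theta_n-\theta)/s_n$ converges weakly to $N(0,1)$.*

(ii) *$\sup_x|\hat G_n(\theta+\sigma_nx)-\Phi(x)|\to0$ in probability.*

(iii) *The coverage probability of the percentile interval $[\hat G_n^{-1}(\alpha/2),\hat G_n^{-1}(1-\alpha/2)]$ tends to $1$. That of*

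$$[\,2\hat\theta_n-\hat G_n^{-1}(1-\alpha/2),\ 2\hat\theta_n-\hat G_n^{-1}(\alpha/2)\,]\tag{2.1}$$

*tends to $2\Phi\big((1+\nu)^{1/4}z_\alpha/2\big)-1$, which is less than $1-\alpha$.*

For $c=0$ and $c=1$, (2.1) is the interval obtained from the pivots of Romano (1988a).

Part (ii) already gives $\bar\theta_n-\theta=o_P(s_n)$. To state the exact behavior, put $S^2=\|K\|^2+\|L\|^2$ and

$$\rho=\frac{\|L\|^2}{S^2},\qquad \lambda=\frac{\|K'\|^2+\|L'\|^2}{S^2},\qquad \lambda_1=\frac{\|L'\|^2}{S^2},$$

$$\beta=\frac1{1+\rho},\qquad \kappa=2\beta-1=\frac1{1+2\nu},\qquad \mu=\frac{f'''(\theta)}{3|f''(\theta)|}.$$

Note that $0<\rho\le1/2$ and $1/3\le\kappa<1$. Finally, let

$$q_n=\frac{\beta^{3/2}\,\Gamma(\beta)^2(\lambda+\lambda_1)}{2\pi(2\kappa\lambda_1)^{1/2}}\Big(\frac{2\pi}{\lambda}\Big)^{\beta}\,\ell_n^{-1/2}\Big(\frac h{\sigma_n}\Big)^{\kappa}.\tag{2.2}$$

Under (C), both $\sigma_n$ and $q_n$ tend to zero.

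**THEOREM 2.2.** *(The bootstrap median) Assume* (A), (B) *and* (C). *On a suitable probability space there are variables $Z_n$, converging weakly to $N(0,1)$, such that*

$$\bar\theta_n-\theta=\sigma_n(\pi q_n/2)^{1/2}Z_n+\mu\sigma_n^2+o_P(\sigma_nq_n^{1/2}+\sigma_n^2).$$

The first term has the asymptotic law of the median of $1/q_n$ observations from $N(0,\sigma_n^2)$. This suggests an interval. For $0<q\le1$, let $p_\alpha(q)$ be the $\alpha/2$ quantile of the beta distribution with both parameters equal to $(1+1/q)/2$. When $1/q$ is an odd integer, this is the law of the median of $1/q$ uniform variables. Define

$$I_n=\big[\hat G_n^{-1}(p_\alpha(\hat q_n)),\ \hat G_n^{-1}(1-p_\alpha(\hat q_n))\big].\tag{2.3}$$

If $\hat q_n=1$, this is the percentile interval.

**THEOREM 2.3.** *(Calibration by coincidences) Assume* (A), (B) *and* (C).

(i) *$\hat q_n=q_n+o_P(q_n+\sigma_n^2)$.*

(ii) *If $\sigma_n/q_n^{1/2}\to d<\infty$, then the length of $I_n$ is $(1+o_P(1))z_\alpha\sigma_n(2\pi q_n)^{1/2}$, and*

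$$P(\theta\in I_n)\to P\big(|Z+(2/\pi)^{1/2}\mu d|\le z_\alpha\big),$$

*where $Z$ is standard Gaussian. In particular, the limit is $1-\alpha$ if $d=0$.*

(iii) *If $\sigma_n/q_n^{1/2}\to\infty$ and $f'''(\theta)\ne0$, then $P(\theta\in I_n)\to0$.*

In practice one draws $B=B_n$ independent replicates $\theta^*_{n,1},\dots,\theta^*_{n,B}$. Let $\hat G_{n,B}$ be their empirical c.d.f., and put

$$\hat q_{n,B}=B^{-2}\sum_{i=1}^B\sum_{j=1}^B1\{|\theta^*_{n,i}-\theta^*_{n,j}|\le h\}.$$

Define $\bar\theta_{n,B}$ and $I_{n,B}$ from these as before. The diagonal terms in $\hat q_{n,B}$ turn out to account for the simulation error.

**THEOREM 2.4.** *(Finitely many replications, and larger bandwidths) Assume* (A) *and* (B), *and let $B\to\infty$.*

(i) *Under* (C), *Theorems 2.2 and 2.3 hold for $\bar\theta_{n,B}$, $\hat q_{n,B}$ and $I_{n,B}$, with $q_n$ replaced by $q_n+1/B$. In particular, if $B=O((nh)^{1/2})$, then $P(\theta\in I_{n,B})\to1-\alpha$ and the length of $I_{n,B}$ is $o_P(s_n)$.*

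(ii) *Suppose instead that $c=0$, $h$ is nonrandom, $nh^5/\log n\to\infty$ and $nh^7\to0$. Then the coverage probabilities of $I_n$ and $I_{n,B}$ tend to $1-\alpha$.*

DISCUSSION.

**2.1 Rates.** The scale of $\hat\theta_n$ and the stochastic scale of $\bar\theta_n$ are

$$s_n\asymp n^{-1/5}(nh^5)^{-1/20}\ell_n^{-1/4},\qquad \sigma_nq_n^{1/2}\asymp n^{-1/5}(nh^5)^{(5\kappa-2)/40}\ell_n^{\kappa/8-1/2}.$$

For $c=0$ the second exponent of $nh^5$ is $-1/120$. Thus, until the bias takes over, the factor lost by undersmoothing is replaced by its sixth root. If $\nu<3/4$, as is the case for $c=1.5$ and $c=2$, the exponent is positive. Decreasing $h$ then makes the estimate worse and its bootstrap median better.

**2.2 The bias threshold.** Let $h=n^{-a}$ with $1/5<a<1$. Substitution in (2.2) shows that $\sigma_n/q_n^{1/2}$ tends to zero if

$$a\le\frac{3+4\nu}{7+4\nu},$$

and to infinity otherwise. For $c=0$ the threshold is $7/11$. When $f'''(\theta)\ne0$, the limiting coverage of $I_n$ drops there from $1-\alpha$ to $0$.

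At the threshold, $\bar\theta_n$ has rate $n^{-2/(7+4\nu)}$ up to logarithms. For large $c$ this approaches, but does not reach, the rate $n^{-2/7}$ of an optimally smoothed estimate (Romano (1988b)).

**2.3 The number of replications.** Limiting $B$ keeps the random error above the bias. By Theorem 2.4, the single rule $c=0$, $B=\lceil(nh)^{1/2}\rceil$ gives asymptotically exact coverage for every $a\in(1/7,1)$ other than $1/5$.

**2.4 Scope.** The limits are for a fixed density. We do not treat data-dependent bandwidths, kernels of unbounded support, or the window in which $nh^5$ is bounded away from zero and is $O(\log n)$. Since $q_n$ decreases slowly, no claim is made about accuracy in samples of moderate size.

## 3. Numerical values

Both tables are computed from the limit formulas. They are not simulations.

Table 1. Limiting coverage under (C), with $c=0$.

| Nominal level | 80% | 90% | 95% | 99% |
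|---|---|---|---|---|
| Interval (2.1) | 0.554 | 0.672 | 0.756 | 0.874 |
| Percentile interval | 1 | 1 | 1 | 1 |
| $I_{n,B}$, $B=\lceil(nh)^{1/2}\rceil$ | 0.800 | 0.900 | 0.950 | 0.990 |

Table 2. The exponent $e$ in the error rate $n^{-e+o(1)}$, for $h=n^{-a}$ and $f'''(\theta)\neq0$.

| $a$ | 1/4 | 1/3 | 1/2 | 3/5 | 3/4 |
|---|---|---|---|---|---|
| $\hat\theta_n$ | 0.188 | 0.167 | 0.125 | 0.100 | 0.063 |
| $\bar\theta_n$, $\nu=1$ | 0.198 | 0.194 | 0.188 | 0.183 | 0.125 |
| $\bar\theta_n$, $\nu=3/4$ | 0.200 | 0.200 | 0.200 | 0.200 | 0.125 |
| $\bar\theta_n$, $\nu=1/2$ | 0.203 | 0.208 | 0.219 | 0.200 | 0.125 |

## 4. Proofs

Assumptions (A), (B) and (C) are in force, except in the proof of Theorem 2.4(ii), and $n$ is large. The letters $C$ and $c_0$ denote positive constants that may change from line to line. Put $e_n=\sigma_n+q_n^{1/2}$. The theorems will be deduced from the following result.

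**PROPOSITION 4.1.**

(i) *For each $x$, $\hat G_n(\theta+\sigma_nx)\to\Phi(x)$ in probability.*

(ii) *There are variables $Z_n$, converging weakly to $N(0,1)$, such that for every nonrandom sequence $x_n\to0$,*

$$\hat G_n(\theta+\sigma_nx_n)=\tfrac12+\phi(0)(x_n-\mu\sigma_n)-\tfrac12q_n^{1/2}Z_n+o_P(|x_n|+e_n).$$

(iii) *$\hat q_n=q_n+o_P(e_n^2)$.*

To prove it, we replace the resampled density estimate by a Gaussian process. Given the sample, the high peaks of that process are nearly Poisson. We then expand in the random intensity of this Poisson process.

*Scaling.* Put $a_n=(nh/f(\theta))^{1/2}/S$. Define $u=u_n>0$ and $N=N_n>0$ by

$$ua_nh^2N^2|f''(\theta)|=1,\qquad \lambda N^2e^{-u^2}=2\pi.\tag{4.1}$$

Eliminating $N$ shows that $ue^{u^2}$ is a constant multiple of $(nh^5)^{-1/2}$. So the solution is unique, $N\to\infty$, $u^2\sim\ell_n$, and $\sigma:=hN\sim\sigma_n$.

The symbol $\lesssim$ means inequality up to a factor $N^{o(1)}$, uniformly in any other index. Such factors include $u^C$ and $e^{Cu}$. We have $q_n=N^{-\kappa+o(1)}$. Put $\eta=(nh)^{-1/3}$. Since $N\le n$, assumption (C) gives

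$$N^{o(1)}\big(\eta\log^2n+N^{-1}+N^{-\kappa}\big)=o(e_n).\tag{4.2}$$

Let $w_n=(nh)^{-1/4}\log n$ and $\mathcal T=[-w_n/h,w_n/h]$. Then $w_n\to0$ and $uN=o(w_n/h)$. Put $\bar f(t)=\int f(t-hy)L(y)\,dy$ and

$$g(t)=a_n[\bar f(\theta)-\bar f(\theta+ht)],\qquad \psi_n(x)=ug(Nx)=\frac{\bar f(\theta)-\bar f(\theta+\sigma x)}{\sigma^2|f''(\theta)|}.$$

We have $\bar f'(\theta)=O(h^2)$, $\bar f''(\theta)=f''(\theta)+O(h)$ and $h=o(\sigma)$. Taylor's theorem therefore gives, uniformly for $|x|\le w_n/\sigma$,

$$\psi_n(x)=\tfrac12x^2-\tfrac12\mu\sigma x^3+o(\sigma)(1+|x|^3),\tag{4.3}$$

$$\psi_n(x)\ge\tfrac13x^2-1,\qquad |\psi_n'(x)|\le C(1+|x|).\tag{4.4}$$

*The Gaussian process.* For independent two-sided Brownian motions $W$ and $W^*$, put

$$U(t)=\frac1S\int L(t-s)\,dW(s),\qquad V(t)=\frac1S\int K(t-s)\,dW^*(s),\qquad Y=U+V.$$

These processes are stationary, with $C^2$ paths. Let $\gamma$ and $r$ be the covariance functions of $U$ and $Y$. Then

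$$\gamma(0)=\rho,\qquad \gamma''(0)=-\lambda_1,\qquad r(0)=1,\qquad r''(0)=-\lambda.$$

By the Cauchy–Schwarz inequality, both functions have a strict global maximum at $0$. Write $T^*=(\theta_n^*-\theta)/h$.

**LEMMA 4.1.** *The sample, the resample, $W$ and $W^*$ can be constructed so that the following hold. Given $\mathcal F=\sigma(X_1,\dots,X_n,W)$, the resample has its bootstrap law and $W^*$ is a Brownian motion. With probability $1-O(1/n)$, $T^*\in\mathcal T$ and*

$$Y(T^*)-g(T^*)\ge\sup_{\mathcal T}(Y-g)-C\eta\log^2n.$$

PROOF. *Step 1.* For a distribution $G$, let $G_j$ be the mass of $(\theta+jh\eta,\theta+(j+1)h\eta]$. Call $G$ regular if

(a) every interval of length $h$ has mass at most $2e^2f(\theta)h$, and

(b) $|G_j/(f(\theta)h\eta)-1|\le\eta\log n$ whenever the $j$th interval lies in $[\theta-2w_n,\theta+2w_n]$.

Since $w_n^2=o(\eta)$, $F$ is regular. The resampling distribution is regular with probability $1-O(1/n)$. To see this, note that the mass it gives to an interval is an average of $n$ independent variables in $[0,1]$.

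For (b), the mean is $f(\theta)h\eta(1+o(\eta))$, and $nh\eta=\eta^{-2}$. Bernstein's inequality bounds each of the at most $n^2$ failure probabilities by $2\exp(-c_0\log^2n)$.

For (a), let $p_j\le f(\theta)h$ be the mean mass of $(jh,(j+1)h]$, and put $y=e^2f(\theta)h$. By Chernoff's inequality this mass exceeds $y$ with probability at most $(ep_j/y)^{ny}\le(ep_j/y)e^{1-ny}$. The sum over $j$ is $O(1/n)$.

*Step 2.* Let $G$ be regular, and let $J$ be $K$ or $L$. Generate a sample from $G$ by applying $G^{-1}$ to uniform variables with empirical process $\alpha_n$. Let $\hat f_J$ be the estimate (1.1) from this sample, with kernel $J$. Then

$$(nh)^{1/2}(\hat f_J-E\hat f_J)(\theta+ht)=h^{-1/2}\int J'(t-s)\,\alpha_n(G(\theta+hs))\,ds.\tag{4.5}$$

The random bounds in this step hold with probability $1-O(1/n)$, uniformly in regular $G$. By Komlós, Major and Tusnády (1975), there is a Brownian motion $W_0$ with

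$$\sup_y|\alpha_n(y)-W_0(y)+yW_0(1)|\le Cn^{-1/2}\log n.$$

Also $|W_0(1)|\le C(\log n)^{1/2}$, and all increments of $W_0$ over subintervals of $[0,1]$ of length $O(h)$ are $O((h\log n)^{1/2})$. Since $\int J'=0$, (a) shows that (4.5) is $O((\log n)^{1/2})$ uniformly on the line.

Put $s(y)=(G^{-1}(y)-\theta)/h$. Up to $O((nh)^{-1/2}\log n)$, (4.5) equals

$$h^{-1/2}\int_0^1J(t-s(y))\,dW_0(y)-h^{-1/2}W_0(1)\int_0^1J(t-s(y))\,dy.$$

By (b), the last integral is $hf(\theta)(1+O(\eta\log n))$ on $\mathcal T$. So the second term is constant on $\mathcal T$ up to $O(\eta\log^2n)$.

For $j$ as in (b), the set where $j\eta<s(y)\le(j+1)\eta$ is an interval of length $G_j$. Write the increment of $W_0$ over it as $G_j^{1/2}\chi_j$. The $\chi_j$ are independent standard Gaussian variables. Using further independent Gaussian variables, construct a Brownian motion $W_1$ with increment $\eta^{1/2}\chi_j$ over $(j\eta,(j+1)\eta]$. Consider the centered Gaussian process

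$$\Xi(t)=h^{-1/2}\int_0^1J(t-s(y))\,dW_0(y)-f(\theta)^{1/2}\int J(t-s)\,dW_1(s),\qquad t\in\mathcal T.$$

Its two terms are within $O(\eta)$, in $L^2$, of

$$\sum_jJ(t-j\eta)(G_j/h)^{1/2}\chi_j\qquad\text{and}\qquad\sum_jJ(t-j\eta)(f(\theta)\eta)^{1/2}\chi_j.$$

By (b), these sums differ by $O(\eta\log n)$ in $L^2$. The same argument, with $J'$, applies to $\Xi'$.

On a unit interval, $\sup|\Xi|\le\int(|\Xi|+|\Xi'|)$, and the $L^p$ norm of the right side is at most $Cp^{1/2}\eta\log n$. Take $p=2\log n$ in Markov's inequality, and sum over the $O(n)$ unit intervals needed to cover $\mathcal T$. This gives $\sup_{\mathcal T}|\Xi|\le C\eta\log^2n$.

*Step 3.* Apply Step 2 with $G=F$ and $J=L$ to obtain the sample and $W$. Apply it again, given $\mathcal F$, to the resampling distribution with $J=K$, to obtain the resample and $W^*$. If that distribution is not regular, draw the two independently.

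Let $f^*$ be the density estimate from the resample. Its conditional mean is the estimate from the original sample with kernel $L$, whose mean is $\bar f$. Thus $a_nf^*(\theta+ht)$ equals $Y(t)-g(t)$ on $\mathcal T$, up to a constant and an error $O(\eta\log^2n)$.

Also $\sup|f^*-\bar f|\le C(\log n/(nh))^{1/2}=o(w_n^2)$. By (A), $\bar f(t)\le\bar f(\theta)-c_0w_n^2$ for $|t-\theta|>w_n$. Hence $T^*\in\mathcal T$. ∎

*Peaks.* Choose an integer $D\ge1$ such that $K$ and $L$ vanish outside $[-D/2,D/2]$. Restrictions of $(U,V)$ to sets at distance at least $D$ are independent. Put $R=D+2$, $m=3R$ and $v_0=3\log u$.

The *score* of $t\in\mathcal T$ is

$$v(t)=u(Y(t)-g(t)-u)=u(Y(t)-u)-\psi_n(t/N).$$

Call $t\in\mathcal T$ *high* if $v(t)>-v_0$. Call $t$ a *peak* if $Y''(t)<0$ and $Y(s)<Y(t)$ for $0<|s-t|\le R$. Distinct peaks are more than $R$ apart.

Almost surely, $Y'$ and $Y''$ have no common zero, by Bulinskaya's lemma (Azaïs and Wschebor (2009), Proposition 1.20). Since its increments are nondegenerate, $Y$ also has almost surely a unique maximizer on each compact interval with rational endpoints (Kim and Pollard (1990), Lemma 2.6).

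Let $\Pi$ be the point process of pairs $(t/N,v(t))$, as $t$ runs over the high peaks. It lives on $\mathcal E=[-w_n/\sigma,w_n/\sigma]\times(-v_0,\infty)$. Put

$$\hat\Lambda=E(\Pi\mid\mathcal F)=E(\Pi\mid W),\qquad\Lambda=E\Pi.$$

Let $\Pi_i$ be the part of $\Pi$ coming from the cell $[i,i+1)$. It has at most one point, and depends only on the restriction of $Y$ to $[i-R,i+1+R]$. So families of the $\Pi_i$ whose indices are at least $m$ apart are independent, both unconditionally and given $W$. Their conditional means given $W$ are also independent.

Let $\zeta_i$ be the conditional probability, given $W$, that $[i,i+1)$ contains a high point. Finally, let $Y_1=U+V_1$ and $Y_2=U+V_2$, where $V_1$ and $V_2$ are independent copies of $V$, independent of $U$.

**LEMMA 4.2.**

(i) *For fixed $k\ge1$, $\ E\zeta_i^k\lesssim N^{-k/(1+(k-1)\rho)}e^{-(i/N)^2/4}$.*

(ii) *The probability that $Y$ has two high points at a distance in $[D,m]$ is $\lesssim N^{-1}$.*

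(iii) *The probability that a high point of $Y_1$ and a high point of $Y_2$ lie at a distance in $[1,m]$ is $o(q_n)$.*

PROOF. We use Gaussian concentration in the following form. If $\Xi$ is a centered continuous Gaussian process on a compact set, with variance at most $s^2$, then for $b>0$,

$$E\exp(b\sup\Xi)\le\exp(bE\sup\Xi+b^2s^2/2).$$

By (4.4), a high point within distance $m+1$ of $i$ has

$$Y(t)>y_i:=u+\big((i/N)^2/4-v_0-C\big)/u.$$

Markov's inequality, applied to $V$ given $W$, yields

$$\zeta_i\le\exp\Big(-by_i+b\sup_{[i,i+1]}U+Cb+\tfrac12b^2(1-\rho)\Big).$$

Therefore

$$E\zeta_i^k\le\exp\big(-kby_i+Cb+\tfrac12kb^2(1+(k-1)\rho)\big).$$

Take $b=u/(1+(k-1)\rho)$ and use (4.1). This proves (i).

For (ii) and (iii), apply the same inequality to $Y(s)+Y(t)$ or to $Y_1(s)+Y_2(t)$, over the relevant pairs with $s\in[i,i+1]$. The variance is at most $2(1+\gamma_0)$. Here $\gamma_0=0$ in (ii), and $\gamma_0=\sup_{|t|\ge1}\gamma(t)<\rho$ in (iii). Take $b=u/(1+\gamma_0)$ and sum over $i$. The probability is $\lesssim N^{1-2/(1+\gamma_0)}$, whereas $q_n=N^{1-2/(1+\rho)+o(1)}$. ∎

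Two consequences of (i) will be needed:

$$\sum_iE\zeta_i^2\lesssim N^{-\kappa},\qquad\sum_iE\zeta_i^{5/2}=o(q_n^{5/4}).\tag{4.6}$$

The second sum is $\lesssim N^{-3(1-\rho)/(2+3\rho)}$, and $3(1-\rho)/(2+3\rho)>5\kappa/4$ because $\rho<2/3$.

**LEMMA 4.3.**

(i) *On $\mathcal E$, $\Lambda$ has a density of the form $p_n(v+\psi_n(x))$. Here $p_n(v)\le Ce^{-v}$ for $v\ge-v_0-1$, and $e^vp_n(v)\to\phi(0)$ uniformly for $|v|\le2v_0$.*

(ii) *For a pair $(x,v),(x',v')$ in $\mathcal E$, write $x'=x+z/(uN)$. In the coordinates $(x,z,v,v')$, the measure $E(\hat\Lambda\otimes\hat\Lambda)$ has a density $q_nk_n$. There are centered Gaussian densities $\varphi_1,\varphi_2$ such that, pointwise,*

$$k_n\to\Gamma(\beta)^{-2}\varphi_1(x)\varphi_2(z)e^{-\beta(v+v')}.$$

*For $|z|\le(m+1)u$, we have $k_n\le C\exp(-c_0x^2-c_0z^2-\beta(v+v'))$.*

PROOF. We use the weighted Rice formula (Azaïs and Wschebor (2009), Theorem 6.4). Let $\Xi$ be a $C^1$ Gaussian map from $\mathbb R^k$ to $\mathbb R^k$, nondegenerate at each point and almost surely without degenerate zeros. The formula says that the intensity of its weighted zeros at $t$ is the density of $\Xi(t)$ at $0$, multiplied by the conditional mean of $|\det\Xi'(t)|$ times the weight, given $\Xi(t)=0$.

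The weight may be a bounded continuous functional of a jointly Gaussian continuous process. By monotone convergence, it may also be the indicator of an open set. At a zero $t$ of $Y'$, being a peak is the open condition

$$\max_{|s|\le R}\int_0^1(1-y)Y''(t+ys)\,dy<0.$$

(i) Peaks of height $y$ have intensity

$$m_1(y)=\frac{e^{-y^2/2}}{2\pi\lambda^{1/2}}\,E\big[|Y''(0)|\,1\{0\text{ is a peak}\}\mid Y(0)=y,\ Y'(0)=0\big].$$

Under this conditioning, $Y$ is $yr$ plus a residual whose law is free of $y$. So $Y/y\to r$ in $C^2[-R,R]$ as $y\to\infty$, and $0$ is a peak with probability tending to one. Hence $m_1(y)\sim\lambda^{1/2}ye^{-y^2/2}/(2\pi)$. Now $p_n(v)=(N/u)m_1(u+v/u)$. By (4.1), uniformly for $v\ge-2v_0$,

$$p_n(v)=(1+o(1))\,\phi(0)\,(1+v/u^2)\exp\big(-v-v^2/(2u^2)\big).$$

Both assertions follow.

(ii) The measure $E(\hat\Lambda\otimes\hat\Lambda)$ is the mean measure of pairs formed by a high peak of $Y_1$ and a high peak of $Y_2$. Apply the Rice formula to $(s,t)\mapsto(Y_1'(s),Y_2'(t))$. At lag $\tau$ and heights $y,y'$, the intensity $m_2$ is a product of two factors.

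The first factor is the density of $(Y_1(0),Y_1'(0),Y_2(\tau),Y_2'(\tau))$ at $(y,0,y',0)$. The covariance matrix of this vector dominates that of its $V$ part, so it is nondegenerate uniformly in $\tau$. The pairs

$$\big(Y_1(0)+Y_2(\tau),\ Y_2'(\tau)-Y_1'(0)\big),\qquad\big(Y_1(0)-Y_2(\tau),\ Y_2'(\tau)+Y_1'(0)\big)$$

are uncorrelated, hence independent. Put $d_\pm=1\pm\gamma(\tau)-\gamma'(\tau)^2/(\lambda\pm\gamma''(\tau))$. The density is then

$$\frac{\exp\big(-(y+y')^2/(4d_+)-(y-y')^2/(4d_-)\big)}{4\pi^2\big[d_+d_-(\lambda^2-\gamma''(\tau)^2)\big]^{1/2}}.\tag{4.7}$$

As $\tau\to0$,

$$d_+=1+\rho-\tfrac12\lambda_2\tau^2+o(\tau^2),\qquad\lambda_2=\lambda_1\frac{\lambda+\lambda_1}{\lambda-\lambda_1}.$$

The second factor is the conditional mean of $|Y_1''(0)Y_2''(\tau)|$ on the event that both points are peaks. Under the conditioning, each of $Y_1$ and $Y_2(\tau+\cdot)$ is a regression function plus a residual. The regression functions are linear in $(y,y')$, and continuous in $\tau$ as elements of $C^2[-R,R]$. The $C^2$ norms of the residuals have moments bounded uniformly in $\tau$.

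If $\tau\to0$ and $y/u,y'/u\to1$, both regression functions, divided by $u$, converge to $\beta(r+\gamma)$. This function has a strict nondegenerate maximum at $0$. So the second factor is asymptotic to $u^2\beta^2(\lambda+\lambda_1)^2$. For $|\tau|\le m+1$ and $y,y'\ge1$, it is at most $C(y+y')^2$.

Now substitute

$$\tau=z/u,\qquad y=u+\frac{v+\psi_n(x)}u,\qquad y'=u+\frac{v'+\psi_n(x')}u.$$

The Jacobian is $Nu^{-3}$. Thus $q_nk_n=Nu^{-3}m_2$ is asymptotic to

$$\frac{Ne^{-\beta u^2}}{u}\cdot\frac{\beta^2(\lambda+\lambda_1)^2}{4\pi^2[(1-\rho^2)(\lambda^2-\lambda_1^2)]^{1/2}}\exp\Big(-\beta x^2-\tfrac12\beta^2\lambda_2z^2-\beta(v+v')\Big).$$

Here $Ne^{-\beta u^2}=(2\pi/\lambda)^\beta N^{-\kappa}$ and $1-\rho^2=\kappa/\beta^2$. The Gaussian factors in $x$ and $z$ have integrals $(\pi/\beta)^{1/2}$ and $(2\pi/\lambda_2)^{1/2}/\beta$. Comparison with (2.2) gives the stated limit.

For the bound, put $\bar y=(y+y')/2$, so that $\bar y\ge u/2$. For $|\tau|\le m+1$ we have $d_+\le1+\gamma(\tau)\le1+\rho-c_0\tau^2$. By (4.7),

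$$m_2\le C\bar y^2\exp(-\beta\bar y^2-c_0z^2)\le Cu^2\exp\big(-\beta u^2-2\beta u(\bar y-u)-c_0z^2\big).$$

Since $2u(\bar y-u)=v+v'+\psi_n(x)+\psi_n(x')$, (4.4) completes the proof. ∎

For an interval $A$, put $\hat H_A(v)=\hat\Lambda(A\times(v,\infty))$ and $H_A=E\hat H_A$. Omit the subscript when $A$ is the line. Define two measures on the line by

$$\hat M(A)=\int_{x\in A}e^{-\hat H(v)}\,d\hat\Lambda,\qquad M(A)=\int_{x\in A}e^{-H(v)}\,d\Lambda.$$

By Lemma 4.3(i), the density of $\Lambda$ converges locally uniformly to $\phi(x)e^{-v}$, and is at most $Ce^{-v-x^2/3}$. Integrating over $|x|\le1$ shows that $H(v)\ge c_0e^{-v}$ for $-v_0\le v\le0$. Hence

$$H(v)\to e^{-v},\qquad e^{-H(v)}\le C\exp(-c_0e^{-v})\quad(v\ge-v_0).\tag{4.8}$$

By dominated convergence, the density of $M$ tends to $\phi$, locally uniformly and in $L^1$.

**LEMMA 4.4.** *Almost surely, $\hat H_A$ is continuous. The total variation of $\hat H_A-H_A$ on $[-v_0,\infty)$ has mean at most $Cu^3q_n^{1/2}$, uniformly in $A$. In particular, $\sup|\hat H-H|=o_P(1)$.*

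PROOF. For $v<v'$, the increment $\hat H_A(v)-\hat H_A(v')$ is a sum of nonnegative contributions from the cells. Only pairs of cells with $|i-j|\le m$ contribute to its variance. By Lemma 4.3(ii), its standard deviation is at most $Cq_n^{1/2}\int_v^{v'}e^{-\beta y}dy$. Summing over dyadic partitions and using monotone convergence gives the bound on the total variation.

For fixed $n$, the same estimate and Lemma 4.3(i) show that the expected sum of squared increments of $\hat H_A$ tends to zero with the mesh. So there are no jumps. ∎

Let $T$ be the high peak with the largest score. Take the leftmost in case of a tie, and put $T=0$ if there is none.

**LEMMA 4.5.**

(i) *The conditional law of $T/N$, given $\mathcal F$, is within $o_P(e_n)$ of $\hat M$ in total variation.*

(ii) *There is an event $\Omega$, with $P(\Omega^c\mid\mathcal F)=o_P(e_n)$, on which $T$ and $T^*$ are high and $|T-T^*|<D$.*

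(iii) *For any nonrandom $x_n$, $\ \hat G_n(\theta+\sigma x_n)=\hat M(-\infty,x_n]+o_P(e_n)$.*

PROOF. (i) We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator in a family is independent of those outside a given neighborhood of it. Then the family is within $4(b_1+b_2)$, in total variation, of independent Poisson variables with the same means. Here $b_1$ sums the products of means over neighboring pairs, and $b_2$ sums the means of products over distinct neighboring pairs.

Work conditionally on $\mathcal F$. Take a finite partition of $\mathcal E$ that refines the cells, and the indicators that $\Pi$ meets its members. Two members are neighbors if their cell indices differ by at most $m$. Then $b_1\le C\sum\zeta_i^2$. Two cells can both contain peaks only if their distance exceeds $D$. In that case the conditional probability is at most $\zeta_i\zeta_j$, so also $b_2\le C\sum\zeta_i^2$.

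These bounds do not depend on the partition. Refining it shows that $\Pi$ is conditionally within $C\sum\zeta_i^2$ of a Poisson process with intensity $\hat\Lambda$. By (4.6) and (4.2), this distance is $o_P(e_n)$.

Since $\hat H$ is continuous, the location of the top point of the Poisson process has the defective law $\hat M$. The probability that this process has no score above $1-v_0$ is

$$e^{-\hat H(1-v_0)}=O_P(e^{-c_0u^3})=O_P(1/N),\tag{4.9}$$

by (4.8) and Lemma 4.4. This proves (i).

(ii) Put $\delta_n=Cu(\eta\log^2n+1/N)$, with $C$ large. Let $\Omega$ be the event that

1. the conclusion of Lemma 4.1 holds;
2. there is no high point with $|t|>2uN$;
3. no two high points lie at a distance in $[D,m]$;
4. some high peak has score above $1-v_0$;
5. no two high peaks more than $m$ apart have scores within $\delta_n$ of each other.

The first three conditions fail with probability $\lesssim1/N$, by Lemmas 4.1 and 4.2. The fourth fails with conditional probability $o_P(e_n)$, by the proof of (i). By independence of distant cells, the fifth fails with probability at most

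$$(\Lambda\otimes\Lambda)\{|v-v'|\le\delta_n\}\le Ce^{2v_0}\delta_n.$$

Thus (4.2) and Markov's inequality give $P(\Omega^c\mid\mathcal F)=o_P(e_n)$.

On $\Omega$, $v(T^*)\ge v(T)-\delta_n/2$. So $T^*$ is high and $|T^*|\le2uN$. Let $t_0$ maximize $Y$ on $[T^*-2R,T^*+2R]$. By the derivative bound in (4.4),

$$v(t_0)\ge v(T^*)-Cu/N\ge v(T)-\delta_n.$$

Hence $t_0$ is high, and condition 3 forces $|t_0-T^*|<D$. The interval $[t_0-R,t_0+R]$ therefore lies in the interior of the interval over which $Y$ was maximized. By uniqueness and nondegeneracy of maxima, $t_0$ is almost surely a peak. Distinct peaks are more than $D$ apart, so conditions 3 and 5 give $t_0=T$.

(iii) On $\Omega$, the events $\{T^*\le Nx_n\}$ and $\{T\le Nx_n\}$ agree unless a high peak lies within $D$ of $Nx_n$. That has probability at most $Ce^{v_0}/N=o(e_n)$. Now use (i). ∎

PROOF OF PROPOSITION 4.1. Since $\sigma/\sigma_n\to1$, it is enough to prove (i) and (ii) with $\sigma$ in place of $\sigma_n$. Let $x_n\to x_0$ and $A=(-\infty,x_n]$.

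*Step 1: linearization.* Expand $e^{-\hat H}$ about $e^{-H}$. By Lemma 4.4, and since $\hat\Lambda$ has total mass $O_P(u^3)$,

$$\hat M(A)=\int_{x\in A}e^{-H}\,d\hat\Lambda-\int_{x\in A}e^{-H}(\hat H-H)\,d\Lambda+O_P(u^9q_n).$$

Fubini's theorem turns this into

$$\hat M(A)=M(A)+\int\omega_A\,d(\hat\Lambda-\Lambda)+o_P(q_n^{1/2}),\tag{4.10}$$

where

$$\omega_A(x,v)=1_A(x)e^{-H(v)}-\int_{-v_0}^ve^{-H(y)}|H_A'(y)|\,dy.$$

Both terms of $\omega_A$ lie in $[0,e^{-H(v)}]$, so $|\omega_A|\le e^{-H}$. Moreover, locally uniformly for $x\ne x_0$,

$$\omega_A(x,v)\to\big(1\{x\le x_0\}-\Phi(x_0)\big)\exp(-e^{-v}).$$

*Step 2: the random term.* The integral in (4.10) is $\sum_i(\xi_i-E\xi_i)$, where $\xi_i=E(\int\omega_A\,d\Pi_i\mid W)$. These variables are $m$-dependent, and $|\xi_i|\le\zeta_i$. The variance of the sum is

$$\sum_{|i-j|\le m}E\xi_i\xi_j-\sum_{|i-j|\le m}E\xi_i\,E\xi_j.$$

By Lemma 4.2(i), the second sum is $\lesssim1/N$ in absolute value, hence $o(q_n)$. The first is an integral against $E(\hat\Lambda\otimes\hat\Lambda)$, over a region that contains $\{|z|\le u\}$ and lies in $\{|z|\le(m+1)u\}$. Apply dominated convergence, using Lemma 4.3(ii), (4.8) and the identity $\int e^{-\beta v}\exp(-e^{-v})\,dv=\Gamma(\beta)$. We obtain

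$$q_n^{-1}\operatorname{Var}\sum_i\xi_i\to\int\big(1\{x\le x_0\}-\Phi(x_0)\big)^2\varphi_1(x)\,dx.\tag{4.11}$$

Since $M(A)\to\Phi(x_0)$, part (i) follows from (4.10) and Lemma 4.5(iii).

Now let $x_0=0$, so that the limit in (4.11) is $1/4$. Define

$$Z_n=-2q_n^{-1/2}\int\omega_{(-\infty,0]}\,d(\hat\Lambda-\Lambda).$$

Consider a sum of centered $m$-dependent variables with total variance one. For $2<p\le3$, its Kolmogorov distance from $\Phi$ is at most $75(10m+1)^{p-1}$ times the sum of the $p$th absolute moments (Chen and Shao (2004), Theorem 2.6). With $p=5/2$, (4.6) shows that $Z_n$ converges weakly to $N(0,1)$.

The calculation leading to (4.11), applied to $\omega_A-\omega_{(-\infty,0]}$, gives the limit zero. Hence the integral in (4.10) is $-\tfrac12q_n^{1/2}Z_n+o_P(q_n^{1/2})$ for every sequence $x_n\to0$.

*Step 3: the nonrandom term.* Convergence of the density of $M$ gives

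$$M(A)=M(-\infty,0]+(\phi(0)+o(1))x_n.$$

The total mass of $M$ is $1-e^{-H(-v_0)}=1+O(1/N)$. Put $H_0=H_{(0,\infty)}-H_{(-\infty,0]}$. Integration by parts, with (4.8) for the boundary term, gives

$$M(0,\infty)-M(-\infty,0]=\int_{-v_0}^\infty H_0(v)e^{-H(v)}|H'(v)|\,dv+O(1/N).$$

By Lemma 4.3(i),

$$H_0(v)=\int_0^{w_n/\sigma}\int_{\psi_n(x)}^{\psi_n(-x)}p_n(v+y)\,dy\,dx.$$

It follows from (4.3) and (4.4) that $|H_0(v)|\le C\sigma e^{-v}$ and

$$H_0(v)/\sigma\to\mu e^{-v}\int_0^\infty x^3\phi(x)\,dx=2\mu\phi(0)e^{-v}.$$

Also $|H'(v)|$ tends to $e^{-v}$ and is at most $Ce^{-v}$. Since $\int e^{-2v}\exp(-e^{-v})\,dv=1$, dominated convergence yields

$$M(-\infty,0]=\tfrac12-\mu\phi(0)\sigma+o(\sigma)+O(1/N).$$

Together with Step 2, (4.10) and Lemma 4.5(iii), this proves (ii).

*Step 4: coincidences.* For a finite measure $P_1$ on the line, put

$$Q(P_1)=(P_1\otimes P_1)\{|x-x'|\le1/N\}.$$

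An interval of length $2/N$ has $P_1$-mass at most $2Q(P_1)^{1/2}$. So, if $P_2-P_1$ has total variation norm $\varepsilon$,

$$|Q(P_2)-Q(P_1)|\le4\varepsilon Q(P_1)^{1/2}+\varepsilon^2.\tag{4.12}$$

Let $M_0(A)=\int_{x\in A}e^{-H(v)}d\hat\Lambda$. As in (4.11), $EQ(M_0)/q_n\to1$. Write $Q(M_0)=\sum Q_i$ according to the cell of the first coordinate. Then

$$0\le Q_i\le\zeta_i(\zeta_{i-1}+\zeta_i+\zeta_{i+1}).$$

The $Q_i$ in each residue class modulo $m+2$ are independent. For independent centered variables and $1\le p\le2$, the $p$th absolute moment of the sum is at most twice the sum of the $p$th absolute moments (von Bahr and Esseen (1965)). Hence, by (4.6),

$$E|Q(M_0)-EQ(M_0)|^{5/4}\le C\sum_iE\zeta_i^{5/2}=o(q_n^{5/4}).$$

Thus $Q(M_0)/q_n\to1$ in probability. By Lemma 4.4, the same holds for $Q(\hat M)/q_n$.

Let $M_1$ and $M_2$ be the conditional laws of $T/N$ and $T^*/N$ given $\mathcal F$, restricted to $\Omega$ and not renormalized. Lemma 4.5 and (4.12) give $Q(M_1)=q_n+o_P(e_n^2)$.

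Take two copies of the resample and its Brownian motion, independent given $\mathcal F$. Suppose $\Omega$ occurs for both, and exactly one of $|T_1-T_2|$ and $|T_1^*-T_2^*|$ is at most $1$. The other then lies in $[1,2D+1]$, so the event in Lemma 4.2(iii) occurs. Therefore $E|Q(M_1)-Q(M_2)|=o(q_n)$.

Finally, $\hat q_n$ is the value of $Q$ at the full conditional law of $T^*/N$, which is within $o_P(e_n)$ of $M_2$. Another use of (4.12) proves (iii). ∎

PROOF OF THEOREM 2.1. Part (ii) follows from Proposition 4.1(i) and monotonicity.

For (i), repeat the construction with only one stage of sampling. Take $U=0$, $\rho=0$, $S=\|K\|$, $\bar f=E\hat f_{n,h}$ and $\mathcal F$ trivial, and replace $\theta_n^*$ by $\hat\theta_n$. Then (4.1) gives $\sigma\sim s_n$. Lemma 4.1 follows from its Step 2 with $G=F$ and $J=K$. Lemmas 4.2(i), 4.2(ii) and 4.3(i) are unchanged. Now $\hat\Lambda=\Lambda$, so Lemma 4.4 is not needed, and all the errors in the proof of Lemma 4.5 are $o(1)$. Thus

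$$P(\hat\theta_n\le\theta+\sigma x)=M(-\infty,x]+o(1)\to\Phi(x).$$

By (ii), the endpoints of the percentile interval are $\theta\pm(z_\alpha+o_P(1))\sigma_n$. Those of (2.1) are $\theta+2(\hat\theta_n-\theta)\pm(z_\alpha+o_P(1))\sigma_n$. Part (iii) follows from (i). ∎

PROOF OF THEOREMS 2.2 AND 2.3. Consider the nondecreasing random functions

$$y\mapsto e_n^{-1}\Big[\hat G_n(\theta+\sigma_ne_ny)-\tfrac12+\phi(0)\mu\sigma_n+\tfrac12q_n^{1/2}Z_n\Big].$$

By Proposition 4.1(ii), they converge in probability to $\phi(0)y$ at each $y$. By monotonicity the convergence is locally uniform, and so is that of their inverses. Hence, for any random levels $\hat p=\tfrac12+O_P(e_n)$,

$$\frac{\hat G_n^{-1}(\hat p)-\theta}{\sigma_n}=\mu\sigma_n+(\pi q_n/2)^{1/2}Z_n+(2\pi)^{1/2}(\hat p-\tfrac12)+o_P(e_n).\tag{4.13}$$

Taking $\hat p=1/2$ proves Theorem 2.2.

Theorem 2.3(i) is Proposition 4.1(iii). It implies $\hat q_n^{1/2}=q_n^{1/2}+o_P(e_n)$. The normal approximation to the beta distribution gives

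$$p_\alpha(q)=\tfrac12-\tfrac12(z_\alpha+o(1))q^{1/2}\qquad(q\to0).$$

By (4.13), the endpoints of $I_n$ are

$$\theta+\sigma_n\big[\mu\sigma_n+(\pi q_n/2)^{1/2}(Z_n\pm z_\alpha)+o_P(e_n)\big].$$

Parts (ii) and (iii) follow. ∎

PROOF OF THEOREM 2.4. (i) Draw the replicates independently given $\mathcal F$, and put

$$Z_n'=-2B^{1/2}(\hat G_{n,B}-\hat G_n)(\theta).$$

Since $\hat G_n(\theta)\to1/2$ in probability, the Berry–Esseen theorem shows that the conditional law of $Z_n'$ tends to $N(0,1)$ in probability. As $Z_n$ is $\mathcal F$-measurable, $(Z_n,Z_n')$ converges weakly to a pair of independent standard Gaussian variables.

For $x_n\to0$, the increment of $\hat G_{n,B}-\hat G_n$ between $\theta$ and $\theta+\sigma_nx_n$ has conditional mean zero and conditional variance $o_P(1/B)$. So Proposition 4.1(ii) holds for $\hat G_{n,B}$, with $q_n+1/B$ in place of $q_n$ throughout, and with

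$$\frac{q_n^{1/2}Z_n+B^{-1/2}Z_n'}{(q_n+1/B)^{1/2}}$$

in place of $Z_n$.

The conditional mean of $\hat q_{n,B}$ is $\hat q_n+(1-\hat q_n)/B$. An interval of length $2h$ has bootstrap probability at most $2\hat q_n^{1/2}$. The variance formula for a $U$-statistic therefore bounds the conditional variance of $\hat q_{n,B}$ by

$$C\big(\hat q_n^{3/2}/B+\hat q_n/B^2\big)\le C\hat q_n^{1/2}(\hat q_n+1/B)^2.$$

Thus Proposition 4.1(iii) also holds with $q_n+1/B$ in place of $q_n$. The proof of Theorems 2.2 and 2.3 now applies unchanged. If $B=O((nh)^{1/2})$, then

$$\frac{\sigma_n^2}{q_n+1/B}\le B\sigma_n^2=O(\ell_n^{-1/2})\to0,$$

so that $d=0$.

(ii) By Theorem 2.1 of Romano (1988a), the law of $(nh^3)^{1/2}(\hat\theta_n-\theta)$ and the conditional law of $(nh^3)^{1/2}(\theta_n^*-\hat\theta_n)$ converge to the same nondegenerate centered Gaussian law. Since $h(nh^3)^{1/2}\to\infty$, both $\hat q_n$ and $\hat q_{n,B}$ tend to $1$ in probability. The levels in (2.3) therefore tend to $\alpha/2$ and $1-\alpha/2$. Also $\sup|\hat G_{n,B}-\hat G_n|\to0$ in probability. By the symmetry of the limit law, both coverage probabilities tend to $1-\alpha$. ∎
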